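# The Corruption Threshold of Best Arm Identification with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-budget best arm identification (BAI) with $L$ items and gap $\Delta$, Zhong, Cheung and Tan showed that pulling at random raises the tolerable corruption per step (CPS) from order $\Delta/L$ to order $\Delta$. We prove that this gain must be paid for with memory or with secrecy. Suppose the adversary can see the state of an algorithm with $S$ bits of memory. For small $\Delta$, a long enough horizon $T$ and $S\gtrsim\log T$, the largest tolerable CPS is
$$\Theta\Big(\Delta\cdot\min\Big\{1,\frac{S}{L\log(1/\Delta)}\Big\}\Big).$$
The impossibility half holds for every horizon, so no number of samples compensates for missing memory. Its proof combines the value functions of optimal attacks with a small-ball inequality. If the state is hidden, polylogarithmic memory tolerates a CPS of order $\Delta$. In that case we determine the optimal error exponent up to logarithmic factors. It is governed by the product of the memory and the number of random bits.

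## 1 Introduction

A small radio must choose the best of $L$ channels using $T$ test transmissions. A jammer with a limited battery watches the tests and disturbs some of them. If the radio tests the channels one after another, it needs almost no memory, but the jammer has to act only while the best channel is under test. If the radio hops among all channels at random, the jammer has to act throughout, but the radio now keeps $L$ running totals. Can a better design have both advantages, perhaps by testing for longer?

This is a BAI problem with adversarial corruptions, as studied by Zhong, Cheung and Tan (2021). Their algorithm Probabilistic Sequential Shrinking, PSS$(u)$, tolerates a CPS of order $\Delta/\log_u L$. Its deterministic counterparts, Sequential Halving and Uniform Pull (UP), are guaranteed only a CPS that is $L$ times smaller. They attribute the difference to randomization. They also ask for optimal attack strategies, and whether the achievable optimality gap has to depend on $L$.

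PSS differs from UP in a second way: it keeps a statistic for every active item, whereas UP can be run one item at a time. We show that this difference is essential.

**Main Contributions.** Call the state of an algorithm *exposed* if the adversary knows it, and *hidden* otherwise. In the model of Zhong et al., the state is automatically exposed whenever it is computed from past pulls and rewards, as it is in PSS.

1. For exposed states we determine the corruption threshold up to an absolute constant (Theorems 4.1 and 4.3). Each $\log(1/\Delta)$ bits of memory buy a CPS of order $\Delta/L$. Randomization with polylogarithmic memory therefore gains only a polylogarithmic factor over UP, however large $T$ is.
2. A hidden state of polylogarithmic size restores the full threshold $\Theta(\Delta)$ (Theorem 4.2).
3. Secrecy has a statistical cost. With $S$ hidden bits, $R$ random bits and CPS $\gamma\Delta$, where $1/L\ll\gamma\ll1$, the optimal value of $\ln(1/\text{failure probability})$ is
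$$\min\Big\{1,\frac S{\gamma L}\Big\}\cdot\frac{\Delta^2\min\{T,R\}}L$$
up to logarithmic factors (Theorems 4.2 and 4.4).

**Novelty.** A standard way to prove memory lower bounds is to limit the information gained per sample. The resulting bounds weaken as $T$ grows. For exposed states we instead compute an optimal attack against each of the $L$ possible best items, and treat the $L$ value functions as one vector-valued function of the state. Resisting all the attacks forces the response matrix of this vector to have a large trace and bounded rows. A small-ball inequality shows that this requires many states.

**Literature review.** The corruption model is due to Lykouris et al. (2018), whose regret bounds were improved by Gupta et al. (2019). Abbasi-Yadkori et al. (2018) study BAI with rewards that may be fully adversarial. Like Zhong et al., these works do not restrict memory.

Without corruption, little memory is needed. When the gap is known, storing one arm suffices for BAI with $O(L/\Delta^2)$ pulls (Assadi and Wang, 2020). Roy Chaudhuri and Kalyanakrishnan (2019) treat regret, and Huang et al. (2026) trade memory against batches. For adversarial rewards, memory bounds are studied by Peng and Rubinstein (2023), Braverman et al. (2026) and Brukhim et al. (2026).

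An adversary who sees the state appears in the white-box streaming model of Ajtai et al. (2022), where it chooses the entire input. It also appears in the work of Managoli and Prabhakaran (2026) on binary hypothesis testing with time-invariant machines. Our adversary has a small budget, and our algorithms may use a clock. Without corruption, a clock allows consistent hypothesis testing with constant memory (Cover, 1969).

Our lower bound for hidden states builds on the hide-and-seek argument of Shamir (2014), which concerns passively sampled data. It also uses the fact that a player with few random bits can be predicted (Neyman and Okada, 2000; Gossner and Vieille, 2002). Other borrowed ideas are credited where they are used.

## 2 Problem Setup

There are $L\ge16$ items, and $[L]=\{1,\dots,L\}$. Reward vectors $W_1,\dots,W_T\in[0,1]^L$ are i.i.d. with mean $w$. The best item $i^*$ satisfies $w(i^*)\ge w(i)+\Delta$ for all $i\ne i^*$, where $0<\Delta\le1/4$. At step $t$:

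1. The vector $W_t$ is drawn.
2. The adversary replaces it by $\tilde W_t=W_t+c_t\in[0,1]^L$.
3. The agent pulls an item $i_t$ and observes $\tilde W_t(i_t)$.

The adversary may randomize. It knows the algorithm, the instance, $W_1,\dots,W_t$ and $i_1,\dots,i_{t-1}$. It must satisfy $\sum_t\|c_t\|_\infty\le C$ on every run. The CPS is $C/T$.

An **$S$-bit algorithm** has a state $M_t\in\{0,1\}^S$, with $M_0$ fixed. It chooses $i_t$ from $t$, $M_{t-1}$ and fresh fair coins. It then computes $M_t$ from these, the observed reward and possibly more coins. The rules are arbitrary and are defined at every state. A coin is forgotten after its step unless it is stored in the state. The output $i_{\rm out}$ is a function of $M_T$.

The state is **exposed** if the adversary also sees $M_{t-1}$ before choosing $c_t$, and **hidden** if it is not given this extra information. It never sees the coins of step $t$ in advance. If $M_t$ is a function of $(t,M_{t-1},i_t,\tilde W_t(i_t))$, the adversary can compute the state and the two cases coincide.

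Our algorithms know $\Delta$ but not $C$. Our lower bounds allow both to be known. In upper bounds we assume $T\ge L/\Delta^2$. The constant $K$ and all constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3 Algorithm

The algorithm RELAY examines $B$ items at a time, where $2\le B\le L$, and carries a champion from one group to the next. It uses the majority vote of Boyer and Moore (1991). This vote stores one candidate and one counter, and returns the strict majority element of a stream whenever there is one.

> **Algorithm 1: RELAY**
>
> 1. Split $[L]$ into $\lceil L/(B-1)\rceil$ blocks of at most $B-1$ items.
> 2. A *run* starts with item 1 as champion and processes the blocks in order. For each block, form a set $G$ of exactly $B$ items from the block, the champion and, if needed, the lowest-numbered other items. Execute a *stage* of $\tau$ steps on $G$. Its winner becomes the champion.
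> 3. A run takes $T_0=\lceil L/(B-1)\rceil\tau$ steps. Execute $\lfloor T/T_0\rfloor$ runs and output the majority vote of their final champions.

We use two kinds of stage.

**Urn stage.** Put $Z=B\lceil24/\Delta\rceil$ and $\tau=\lceil400Z^2\ln(100L)\rceil$. Start with counters $X(i)=0$ for $i\in G$. At each step:

1. Cast a vote for an item with the largest counter.
2. Pull a uniformly random $i\in G$, and increment $X(i)$ with probability $\tilde W_t(i)$.
3. If the counters now sum to $Z+B$, decrement every positive counter.

The winner is the majority vote. The decrement resembles that of Misra and Gries (1982), but it is triggered by the total count. This keeps the average counter at $O(\log(1/\Delta))$ bits.

**Tournament stage.** Here the agent samples all of $G$ but records only a few secretly chosen items. Let $B$, $s\le B$ and $d$ be powers of two. Split $G$ into $B/s$ parts of size $s$, and put
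$$N=8B/s,\qquad \mu=\lceil192\Delta^{-2}\ln(10^4L^3)\rceil,\qquad n=2B\mu,\qquad\tau=3Nnd .$$
The stage has $3N$ *periods*, numbered from $0$. Each period has $n$ *slots* of $d$ steps.

At the first step of a slot, draw $U$ uniformly from $[2d]$. If $U\le d$, step $U$ of the slot is a *probe*, which pulls a uniformly random item of $G$. All other steps pull item 1 and ignore the reward. The *score* of an item in a period is the sum of its probe rewards, each rounded down to a multiple of $1/\lceil16/\Delta\rceil$. Scores are capped at $2\mu$.

The matches form a complete binary tree with leaves $0,\dots,N-1$.

- Leaf $x$ is played in period $x$. Its contestants are the champion and the items of a freshly drawn uniform part. The highest score wins.
- Node $k\ge0$ at height $h\ge1$ is played between the winners of its two children. It occupies the $2^h$ periods starting at $k2^h+2^{h+1}-2$. The contestant with the higher score in more of these periods wins.

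Ties are broken by index. The winner at the root wins the stage. Each match starts just after its right child ends, and the root ends before period $3N$. At each height, at most one match is active and at most one winner is waiting. Only the scores of active contestants are stored. Multi-level tournaments are standard in streaming BAI (see Assadi and Wang, 2020). In ours, the pulls within a stage reveal nothing about which parts were drawn.

## 4 Main Results

### 4.1 Upper bounds

**Theorem 4.1.** *Let $C/T\le\Delta B/(576L)$. RELAY with urn stages uses $O(B\log(1/\Delta)+\log T)$ bits. Even with an exposed state,*
$$\mathbb P[i_{\rm out}\ne i^*]\le2^{-\lfloor T/T_0\rfloor/4},\qquad T_0=O(BL\Delta^{-2}\log L).$$

**Theorem 4.2.** *Let $C/T\le2^{-15}\Delta B/L$. RELAY with tournament stages uses $O(s\log(\Delta^{-1}\log L)+\log(2B/s)\log T)$ bits and at most $2(T/d)\log_2T$ coins. With a hidden state,*
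$$\mathbb P[i_{\rm out}\ne i^*]\le2^{-\lfloor T/T_0\rfloor/4},\qquad T_0=O\big(d\,(B/s)\,L\Delta^{-2}\log L\big).$$
*If $s=B$ and $d=1$, the same bound holds with an exposed state.*

### 4.2 Lower bounds

Let $w^j$ be the instance with independent Bernoulli rewards in which item $j$ has mean $1/2+\Delta$ and every other item has mean $1/2$. The following is our main theorem.

**Theorem 4.3 (Exposed state).** *Let $\Delta\le2^{-8}$, $T\ge1$ and $C>0$. For every $S$-bit algorithm with an exposed state, there are an instance $w^j$ and an adversary with budget $C$ such that*
$$\mathbb P[i_{\rm out}=j]\le\frac2L+\frac{\Delta T}{C}\min\Big\{1,\frac{171\,S}{L\log_2(1/\Delta)}\Big\}.$$
*With the minimum replaced by $1$, the bound also holds for hidden states.*

The bound depends on $T$ only through the CPS, and it allows unlimited fresh randomness.

Zhong et al. state their guarantees in terms of an optimality gap $\epsilon_C$. Suppose an algorithm with an exposed state always returns an $\epsilon_C$-optimal item with probability at least $1/2$. At $\Delta=\min\{2^{-8},LC/(64ST)\}$ the bound in Theorem 4.3 is below $1/2$, so
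$$\epsilon_C\ge\min\Big\{2^{-8},\frac{L}{64S}\cdot\frac CT\Big\}.$$
For small CPS, the guarantee $\epsilon_C=O(C/T)$ of PSS$(L)$ thus requires $\Omega(L)$ bits.

**Theorem 4.4 (Hidden state).** *Let $B\in[128,L]$ be real and let $C/T\ge4\Delta B/L$. For every $S$-bit algorithm with a hidden state that tosses at most $R$ coins, there are an instance $w^j$ and an adversary with budget $C$ such that*
$$\mathbb P[i_{\rm out}\ne j]\ge\frac19\exp\Big(-1536\,\min\Big\{1,\frac SB\Big\}\,\frac{\Delta^2}{L}\,\min\Big\{T,\frac R{\log_2(B/16)}\Big\}\Big).$$

### 4.3 Comparison of the bounds

Define the *threshold* as the supremum of the CPS values at which some $S$-bit algorithm succeeds with probability at least $2/3$, for all instances with gap at least $\Delta$ and all adversaries.

**Corollary 4.5.** *Let $\Delta\le2^{-8}$ and $T\ge KL^2\Delta^{-2}\log L$.*

1. *If $S\ge K\log T$, the threshold for exposed states is $\Theta\big(\Delta\min\{1,S/(L\log(1/\Delta))\}\big)$.*
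2. *If $S\ge K\log^2T$, the threshold for hidden states is $\Theta(\Delta)$.*

*Proof.* Theorem 4.3 bounds both thresholds from above. For part 1, apply Theorem 4.1 with the largest $B\le L$ that fits in memory. For part 2, apply Theorem 4.2 with $s=d=1$ and $B\in(L/2,L]$. In both cases $\lfloor T/T_0\rfloor\ge7$ for large $K$. ∎

**Corollary 4.6.** *Let $S\ge K\log^2T$, $R\ge1$ and $C/T=\gamma\Delta$ with $512/L\le\gamma\le2^{-16}$. Let $\delta^*$ be the infimum of the worst-case failure probability over algorithms with $S$ hidden bits and at most $R$ coins. Then*
$$\frac{E}{K\log^3T}-1\le\ln\frac1{\delta^*}\le KE+3,\qquad E=\min\Big\{1,\frac S{\gamma L}\Big\}\frac{\Delta^2\min\{T,R\}}L .$$

*Proof.* For the right inequality, use Theorem 4.4 with $B=\gamma L/4$. For the left, use Theorem 4.2. Round $2^{15}\gamma L$ and $\max\{1,2T\log_2T/R\}$ up to powers of two to obtain $B$ and $d$, and take the largest $s$ that fits in memory. Then $s=\Omega(\min\{B,S/\log T\})$ and $T/d=\Omega(\min\{T,R\}/\log T)$. ∎

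For example, at constant $\gamma$, a small constant failure probability requires $S\cdot\min\{T,R\}=\Omega(L^2/\Delta^2)$.

**Table 1.** Guarantees for $S\le L$, omitting constants and logarithmic factors.

| Algorithm | State | Memory | Tolerated CPS | Error exponent |
|---|---|---|---|---|
| UP | exposed | $1$ | $\Delta/L$ | $\Delta^2T/L$ |
| PSS$(L)$ | exposed | $L$ | $\Delta$ | $\Delta^2T/L$ |
| RELAY, $s=B$ | exposed | $S$ | $\Delta S/L$ (optimal) | $\Delta^2T/L$ |
| RELAY, $R$ coins | hidden | $S$ | $\gamma\Delta$, for $\gamma\ge S/L$ | $\Delta^2S\min\{T,R\}/(\gamma L^2)$ (optimal) |

## 5 Proof of Theorem 4.3

We prove Theorem 4.3 here. The other theorems are proved in Appendix B.

**Masking.** To *mask* item $j$ in the instance $w^j$, the adversary changes a reward $W_t(j)=1$ to $0$ with probability $\Delta/(1/2+\Delta)$. This is the kind of coupling used by Zhong et al. A masked reward is $\mathrm{Bern}(1/2)$ and costs $\Delta$ in expectation.

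If $j$ is masked at every step, the law of the output does not depend on $j$. Some $j$ is then output with probability at most $1/L$. By Markov's inequality the cost exceeds $C$ with probability at most $\Delta T/C$. An adversary that stops before exceeding its budget therefore holds the success probability to $1/L+\Delta T/C$. This attack does not use the state. It remains to prove the bound involving $S$.

**The attack.** For $x\in[0,1]^L$ and a function $f$ on states, let $P_{t,x}f(m)$ be the expectation of $f(M_t)$ when $M_{t-1}=m$ and the reward observed at step $t$ is $\mathrm{Bern}(x(i_t))$. Only one item is pulled, so $P_{t,x}f(m)$ is affine in $x$.

For each $j$, let $\phi_T^j(m)$ be $1$ if the output in state $m$ is $j$, and $0$ otherwise. Define backwards
$$\phi^j_{t-1}(m)=\min\Big\{P_{t,w^j}\phi^j_t(m),\ \ \frac1C+\min_{x\in\{0,1\}^L}P_{t,x}\phi^j_t(m)\Big\}.\tag{1}$$
In the instance $w^j$, the adversary evaluates (1) at the current state. If the second term is strictly smaller, it overwrites $W_t$ by a minimizing $x$, at cost at most $1$. Otherwise it does nothing. Treating an attacker as the controller of a random process is classical; see Lichtenstein et al. (1989).

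Let $Q$ be the number of overwrites. By backward induction,
$$\phi_0^j(M_0)=\mathbb P[i_{\rm out}=j]+\mathbb E[Q]/C .$$
Now stop the attack after $\lfloor C\rfloor$ overwrites. This changes the run only when $Q>C$, which has probability at most $\mathbb E[Q]/C$. The stopped attack respects the budget, and under it
$$\mathbb P[i_{\rm out}=j]\le\phi^j_0(M_0).\tag{2}$$

**Drift.** Fix $t$ and $m$. Write the affine function
$$C\big(P_{t,x}\phi_t^j(m)-\phi^j_{t-1}(m)\big)=a_j+\langle g_j,x-w^j\rangle ,$$
with $a_j\in\mathbb R$ and $g_j\in\mathbb R^L$. The first term of (1) gives $a_j\ge0$. The second shows that the function is at least $-1$ at every vertex of the cube, and hence on the whole cube. Evaluating it at $x=w^j-\frac14\operatorname{sign}(g_j)$ gives
$$\|g_j\|_1\le4(1+a_j).\tag{3}$$

For weights $\theta\in[1,2]^L$, put $v=\sum_j\theta_jg_j$ and $x^*=\frac12\mathbf 1+\frac12\operatorname{sign}(v)$. Then
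$$\sum_j\theta_j\big(a_j+\langle g_j,x^*-w^j\rangle\big)=\sum_j\theta_j\big(a_j-\Delta g_j(j)\big)+\tfrac12\|v\|_1 .\tag{4}$$
Let $J=\{j:a_j\le1\}$. For $j\notin J$, (3) gives $\Delta|g_j(j)|\le8\Delta a_j\le a_j$, so these indices contribute nonnegative terms. Hence (4) is at least $-Y_{t,m}(\theta)$, where
$$Y_{t,m}(\theta)=2\Delta\sum_{j\in J}|g_j(j)|-\tfrac12\|v\|_1 .$$
Define $\Phi_t(\theta)=\max_m\sum_j\theta_j\phi^j_t(m)$. Apply this bound at a state attaining $\Phi_{t-1}(\theta)$. An average over next states is at most their maximum, so
$$\Phi_{t-1}(\theta)\le\Phi_t(\theta)+\frac1C\max_mY_{t,m}(\theta).\tag{5}$$

**A small-ball inequality.** We choose $\theta$ at random and show that $Y_{t,m}$ has an exponentially small upper tail. The random restriction below follows an idea from the theory of restricted invertibility (Bourgain and Tzafriri, 1987).

**Lemma 5.1.** *Let $J\subseteq[L]$ and $b\in\mathbb R^L$, and let $h_j\in\mathbb R^L$ satisfy $\|h_j\|_1\le1$ for $j\in J$. Let the $\theta_j$ be independent and uniform on $[1,2]$, and put $y=b+\sum_{j\in J}\theta_jh_j$. For every $\beta\ge4$,*
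$$\mathbb E\exp\Big(\frac{\ln(\beta/4)}8\sum_{j\in J}|h_j(j)|-\frac\beta4\|y\|_1\Big)\le1 .$$

*Proof.* Put $q_j=|h_j(j)|\le1$. Independently of $\theta$, form $I_0$ by including each $j\in J$ independently with probability $q_j/4$. Let
$$I=\Big\{j\in I_0:\ \sum_{i\in I_0\setminus\{j\}}\frac{|h_j(i)|}{q_i}\le\frac12\Big\}.$$
The sum is independent of the event $j\in I_0$, and its mean is at most $\|h_j\|_1/4\le1/4$. Markov's inequality gives
$$q_j/8\le\mathbb P[j\in I]\le q_j/4.\tag{6}$$

Fix $I$ and the weights outside $I$. The vector $z=(y(i)/q_i)_{i\in I}$ is an affine function of $(\theta_j)_{j\in I}$, with matrix $A_{ij}=h_j(i)/q_i$. The diagonal entries of $A$ are $\pm1$. In each column, the other entries have absolute values summing to at most $1/2$.

Thus $\|Au\|_1\ge\frac12\|u\|_1$ for every complex vector $u$. Every eigenvalue of $A$ has modulus at least $1/2$, so $|\det A|\ge2^{-|I|}$. The density of $z$ is therefore at most $2^{|I|}$, and
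$$\mathbb E_\theta\, e^{-\beta\|z\|_1}\le2^{|I|}\int_{\mathbb R^I}e^{-\beta\|z\|_1}dz=(4/\beta)^{|I|}.$$
For every $I$, including the empty set, we obtain
$$\mathbb E_\theta\exp\Big(|I|\ln(\beta/4)-\beta\sum_{i\in I}\frac{|y(i)|}{q_i}\Big)\le1 .$$
Average over $I$, and move that average inside the exponential by Jensen's inequality. By (6),
$$\mathbb E_I|I|\ge\frac18\sum_{j\in J}q_j,\qquad\mathbb E_I\sum_{i\in I}\frac{|y(i)|}{q_i}\le\frac14\|y\|_1.$$
The lemma follows. ∎

**Bounds.** Let $\theta$ be uniform on $[1,2]^L$. For fixed $t$ and $m$, the vectors $g_j$ and the set $J$ do not depend on $\theta$. By (3), $\|g_j\|_1\le8$ for $j\in J$.

Condition on the weights outside $J$. Apply Lemma 5.1 with $h_j=g_j/8$, $b=\sum_{j\notin J}\theta_jg_j/8$ and $\beta=4/\sqrt\Delta$. This gives
$$\mathbb E\exp\Big(\frac{\ln(1/\Delta)}{128}\sum_{j\in J}|g_j(j)|-\frac{\|v\|_1}{8\sqrt\Delta}\Big)\le1 .$$
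Put $\lambda=\ln(1/\Delta)/(256\Delta)$. Since $\Delta\le2^{-8}$, we have $\ln(1/\Delta)\ge64\sqrt\Delta$, which means $\lambda/2\ge1/(8\sqrt\Delta)$. Hence $\mathbb Ee^{\lambda Y_{t,m}}\le1$. There are $2^S$ states, so
$$\mathbb E\max_mY_{t,m}\le\frac1\lambda\ln\sum_m\mathbb Ee^{\lambda Y_{t,m}}\le\frac{256\,\Delta S}{\log_2(1/\Delta)} .$$

Each final state outputs one item, so $\Phi_T\le2$. Summing (5) over $t$ and taking expectations yields
$$\frac32\sum_j\phi^j_0(M_0)\le\mathbb E\Phi_0\le2+\frac TC\cdot\frac{256\,\Delta S}{\log_2(1/\Delta)} .$$
Choose $j$ minimizing $\phi_0^j(M_0)$ and apply (2). This proves Theorem 4.3. ∎

## 6 Conclusion

**Summary and Future Work.** The factor $L$ that randomization gains in corrupted BAI depends on what the agent can remember and what it can conceal. With an exposed state, the gain is proportional to the memory, and more samples do not increase it. With a hidden state, a small memory achieves the full gain, at the cost of more samples and more coins.

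We have not optimized constants, and a factor $\log^3T$ remains in Corollary 4.6. Unlike PSS, RELAY needs a lower bound on the gap and does not exploit items with larger gaps. It would be interesting to find the threshold as a function of the whole gap profile. Finally, computing (1) takes time exponential in $S$, so the threshold against computationally bounded adversaries remains open.

## References

- Abbasi-Yadkori, Y., Bartlett, P., Gabillon, V., Malek, A., and Valko, M. Best of both worlds: Stochastic & adversarial best-arm identification. COLT, 2018.
- Ajtai, M., Braverman, V., Jayram, T. S., Silwal, S., Sun, A., Woodruff, D. P., and Zhou, S. The white-box adversarial data stream model. PODS, 2022.
- Assadi, S. and Wang, C. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC, 2020.
- Bourgain, J. and Tzafriri, L. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 1987.
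- Boyer, R. S. and Moore, J S. MJRTY: A fast majority vote algorithm. In *Automated Reasoning*, 1991.
- Braverman, V., Garg, S., Wang, C., Woodruff, D. P., and Zhou, S. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
- Brukhim, N., Cesa-Bianchi, N., and Ciliberto, C. Lookahead identification in adversarial bandits: Accuracy and memory bounds. arXiv:2603.00803, 2026.
- Cover, T. M. Hypothesis testing with finite statistics. *Ann. Math. Statist.*, 1969.
- Gossner, O. and Vieille, N. How to play with a biased coin? *Games Econ. Behav.*, 2002.
- Gupta, A., Koren, T., and Talwar, K. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
- Huang, R., Lyu, Z., Zhu, X., and Huang, Z. Few batches or little memory, but not both: Simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
- Lichtenstein, D., Linial, N., and Saks, M. Some extremal problems arising from discrete control processes. *Combinatorica*, 1989.
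- Lykouris, T., Mirrokni, V., and Paes Leme, R. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- Managoli, M. A. and Prabhakaran, V. M. Memory constrained adversarial hypothesis testing. arXiv:2605.12063, 2026.
- Misra, J. and Gries, D. Finding repeated elements. *Sci. Comput. Program.*, 1982.
- Neyman, A. and Okada, D. Repeated games with bounded entropy. *Games Econ. Behav.*, 2000.
- Peng, B. and Rubinstein, A. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- Roy Chaudhuri, A. and Kalyanakrishnan, S. Regret minimisation in multi-armed bandits using bounded arm memory. arXiv:1901.08387, 2019.
- Shamir, O. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.
- Zhong, Z., Cheung, W. C., and Tan, V. Y. F. Probabilistic sequential shrinking: A best arm identification algorithm for stochastic bandits with corruptions. ICML, 2021. arXiv:2010.07904.
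- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Useful theorems

We use three standard facts.

**(A1) Bernstein's inequality.** Let $X$ be a sum of independent $[0,1]$-valued variables with $\mathbb EX\le\mu$, and let $0<a\le1$. Each of the events $X-\mathbb EX\ge a\mu$ and $X-\mathbb EX\le-a\mu$ has probability at most $e^{-a^2\mu/3}$.

**(A2) Azuma's inequality.** Suppose $|D_t|\le b$ and $\mathbb E[D_t\mid\text{past}]\le0$ for $t\le\tau$. Then $\mathbb P[\sum_tD_t\ge x]\le e^{-x^2/(2\tau b^2)}$ for $x>0$.

**(A3) Data processing.** For every event $\mathcal E$, we have $\mathrm{KL}(P\|Q)\ge P(\mathcal E)\ln(1/Q(\mathcal E))-\ln2$.

## B Proofs of main results

### B.1 From stages to the whole horizon

A stage *errs* if $i^*\in G$, the corruption spent during the stage is at most $\kappa\Delta\tau$, and the winner is not $i^*$. Call a stage *$\kappa$-tolerant* if, given any past, it errs with probability at most $1/50$, and with probability at most $1/(100L)$ when $i^*$ is the incoming champion.

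**Lemma B.1.** *With $\kappa$-tolerant stages and $C/T\le\kappa\Delta B/(24L)$, RELAY fails with probability at most $2^{-r/4}$, where $r=\lfloor T/T_0\rfloor$.*

*Proof.* We may assume $r\ge1$, so $r\ge T/(2T_0)$. Call a run *heavy* if its corruption exceeds $\kappa\Delta\tau$. Since $T_0\le3L\tau/B$, the number of heavy runs is at most
$$\frac C{\kappa\Delta\tau}\le\frac{TB}{24L\tau}\le\frac T{8T_0}\le\frac r4 .$$

Suppose a run is not heavy and ends with a wrong champion. Then either the stage whose block contains $i^*$ erred, or a later stage with incoming champion $i^*$ erred. A run has at most $L$ stages. Given the past, this outcome has probability at most $1/50+1/100<1/32$.

By a union bound over subsets of runs, the probability of at least $r/4$ such outcomes is at most $2^r32^{-r/4}=2^{-r/4}$. Otherwise more than half of the runs end with champion $i^*$. ∎

### B.2 Proof of Theorem 4.1

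We show that the urn stage is $1/24$-tolerant. Assume $i^*\in G$, and restrict all vectors to $G$. We use the potential $\Psi=\|X-Ze_{i^*}\|_2^2$, as in the analysis of online gradient descent (Zinkevich, 2003). Initially $\Psi=Z^2$.

A decrement changes $\Psi$ by at most $-2(Z+B)+B+2Z\le0$. Let $\xi_t$ be the change caused by the increment at step $t$, and put $\xi_t=0$ if there is none. An increment of $X(i)$ gives
$$\xi_t=2\big(X(i)-Z\,\mathbb I\{i=i^*\}\big)+1.$$
Thus $|\xi_t|\le3Z$. Since $\Psi\ge0$, we also have $\sum_t\xi_t\ge-Z^2$.

Let $X$ be the counters at the start of step $t$. They sum to at most $Z+B$, so $\|X-Ze_{i^*}\|_1\le3Z$. Averaging over the agent's coins and then over $W_t$ and $c_t$ gives
$$\mathbb E\Big[\xi_t-\frac{6Z}B\|c_t\|_\infty\ \Big|\ \text{past}\Big]\le1+\frac2B\langle X-Ze_{i^*},w\rangle .$$
Since $0\le w(i^*)-\Delta\le1$,
$$\langle X-Ze_{i^*},w\rangle\le(w(i^*)-\Delta)(Z+B)+\Delta X(i^*)-Zw(i^*)\le B-\Delta\big(Z-X(i^*)\big).$$

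Let $I_t=1$ if the vote at step $t$ is not for $i^*$, and $I_t=0$ otherwise. When $I_t=1$ we have $X(i^*)\le(Z+B)/2$. In either case $Z-X(i^*)\ge ZI_t/2-B$. Put $\rho=\Delta Z/B\ge24$. The variables
$$D_t=\xi_t-\frac{6Z}B\|c_t\|_\infty+\rho I_t-5$$
then have nonpositive conditional means and satisfy $|D_t|\le7Z$. By (A2), $\sum_tD_t<\tau/2$ except with probability $e^{-\tau/(392Z^2)}\le1/(100L)$.

On this event, if the corruption in the stage is at most $\Delta\tau/24$, then
$$\rho\sum_tI_t<\frac\tau2+5\tau+Z^2+\frac{\rho\tau}4\le6\tau+\frac{\rho\tau}4\le\frac{\rho\tau}2 .$$
So $i^*$ receives a strict majority of the votes. Lemma B.1 gives the failure bound.

There are at most $\binom{Z+2B}B\le(e(Z/B+2))^B$ counter vectors, so they take $O(B\log(1/\Delta))$ bits. The champion and the two majority votes take $O(\log T)$ bits. The set $G$ is determined by the clock and the champion. ∎

### B.3 Proof of Theorem 4.2

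We show that the tournament stage is $1/1152$-tolerant. Condition on the past, and assume $i^*\in G$.

**(i) One period.** For the analysis, define scores for all items of $G$, whether or not they are stored. A period is *good* if every uncapped score differs from $\mu w(i)$ by less than $\mu\Delta/2$. Otherwise it is *bad*. In a good period the cap is inactive and $i^*$ has the strictly highest score.

Fix a period and an item $i$. Let $C'$ be the corruption spent in the period. Each slot probes $i$ with probability $1/(2B)$, independently of the clean rewards and of the other slots. By (A1), except with probability $3e^{-\mu\Delta^2/192}$:

- the clean rewards of the probes of $i$ sum to within $\mu\Delta/8$ of $\mu w(i)$;
- there are at most $2\mu$ such probes, so rounding loses at most $\mu\Delta/8$.

Let $H_t$ indicate a probe of $i$ at step $t$. Condition on $c_t$, on everything the adversary has seen, and on which earlier steps were probes. Since $U$ is uniform on $[2d]$, the conditional probability that $H_t=1$ is at most $1/(dB)$. For $d=1$ this also holds with an exposed state, because $U$ is drawn within the step.

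Using $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_t\big(H_t-\frac2{dB}\big)\|c_t\|_\infty$ is a supermartingale. Except with probability $e^{-\mu\Delta/8}$,
$$\sum_tH_t\|c_t\|_\infty<\frac{2C'}{dB}+\frac{\mu\Delta}8 .$$
If $C'\le\Delta nd/32$, the right side is at most $\mu\Delta/4$, and the three errors sum to less than $\mu\Delta/2$.

Take a union bound over items and periods. Except with probability
$$3N\cdot4B\,e^{-\mu\Delta^2/192}\le\frac1{100L},$$
every bad period has corruption above $\Delta nd/32$. On this event, a stage with corruption at most $\Delta\tau/1152$ has at most $N/12$ bad periods.

**(ii) Safe leaves.** A match is *spoiled* if at least half of its periods are bad. A leaf is *safe* if no match on its path to the root, including the leaf itself, is spoiled. If $i^*$ enters at a safe leaf, it wins the stage.

Suppose leaf $x$ has a spoiled match at height $h$ on its path. That match lies within the interval $[x,x+3\cdot2^h)$. At least one sixth of the integers in this interval are therefore bad periods.

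Repeatedly select the interval of the leftmost unsafe leaf not yet covered. This is the covering argument behind the Hardy–Littlewood maximal inequality. The selected intervals are disjoint and cover all unsafe leaves. So there are at most six times as many unsafe leaves as bad periods. With at most $N/12$ bad periods, at least $N/2$ leaves are safe.

**(iii) Entry of the best item.** If $i^*$ is the incoming champion, or if $s=B$, then $i^*$ enters at every leaf. The stage then errs with probability at most $1/(100L)$.

Otherwise we use that the state is hidden. The parts drawn at the leaves affect neither the pulls nor the adversary's information during this stage. They are therefore independent of the set of safe leaves. The probability that at least $N/2$ leaves are safe and all of them miss $i^*$ is at most $(1-s/B)^{N/2}\le e^{-4}$. Since $e^{-4}+1/(100L)\le1/50$, the stage is $1/1152$-tolerant. Lemma B.1 applies because $24\cdot1152<2^{15}$.

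**(iv) Resources.** We have $T_0\le3L\tau/B=144\,d\mu LB/s$. If $T_0>T$, no run is executed, so assume $T_0\le T$.

A score takes $O(\log(\mu/\Delta))$ bits, and a leaf stores at most $s+1$ scores. Each of the $\log_2N$ higher levels takes $O(\log T)$ bits. So do $U$, the current part, the champion and the final vote.

A slot uses at most $\log_2(2dB)\le\log_2T$ coins, and a leaf uses at most $\log_2T$. There are at most $T/d$ slots, and fewer leaves than slots. ∎

### B.4 Proof of Theorem 4.4

Put $f=B/16$, $P=\min\{T,R/\log_2f\}$ and $\bar V=TB/L$.

**(i) A general bound for masking attacks.** Suppose that, for each $j$, a rule decides from earlier pulls and observed rewards whether to mask $j$ at the current step. Let $V_j$ be the number of steps selected by this rule. Let $\mathbb P_j$ be the law of the run on $w^j$ under this attack, without a budget limit. Let $\mathbb P_0$ be the law when all rewards are $\mathrm{Bern}(1/2)$ and there is no attack. All the $V_j$ are defined under $\mathbb P_0$.

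Let $O_j$ be a statistic of the run that determines $i_{\rm out}$ and $V_j$. Let $k_j$ be the KL divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ restricted to $O_j$. Suppose that
$$\sum_jV_j\le L\bar V/8\ \text{ on every run},\qquad\sum_jk_j\le I.\tag{7}$$
We claim that, for some $j$, an attack with budget $C$ causes failure with probability at least $\frac18e^{-4I/L}$.

Let $\mathcal E_j=\{i_{\rm out}\ne j,\ V_j\le\bar V\}$. On any run, at most $L/8+1\le L/4$ of these events fail. Hence $\mathbb P_0(\mathcal E_j)\ge1/2$ for at least half of the indices. One of these has $k_j\le2I/L$. By (A3), $\mathbb P_j(\mathcal E_j)\ge\frac14e^{-4I/L}$.

Under $\mathbb P_j$, condition on the agent's coins and on all corrupted reward vectors. These determine $\mathcal E_j$ and the masked steps. At a masked step, the conditional probability that the reward was changed is $2\Delta$ if $\tilde W_t(j)=0$, and zero otherwise. On $\mathcal E_j$, the conditional expected cost is thus at most $2\Delta\bar V\le C/2$. The cost is then at most $C$ with conditional probability at least $1/2$. Stopping the attack before it exceeds $C$ proves the claim.

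**(ii) Small memory: the attack.** Suppose $S\le B/64$. Divide the horizon into $\ell=\lfloor64P/B\rfloor+1\le T$ consecutive windows, each of length at most $2T/\ell$.

For each window, consider a copy of the algorithm that starts the window in a uniformly random state and is fed the rewards actually observed. Let $\pi_t(i)$ be the probability that the copy pulls $i$ at step $t$, given that its earlier pulls in the window agreed with the actual ones. Put $F_t=\{i:\pi_t(i)\ge1/f\}$, so $|F_t|\le f$. A pull $i_t\notin F_t$ is a *surprise*.

The rule masks $j$ at step $t$ if $j\in F_t$, or if $j$ was pulled as a surprise earlier in the window.

Suppose the agent tosses $R_a$ coins in window $a$. The product of the $\pi_t(i_t)$ over that window is the probability that the copy reproduces all the pulls. It is at least $2^{-S-R_a}$. So the window contains at most $(S+R_a)/\log_2f$ surprises. The total number of surprises is therefore at most
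$$\min\{T,\ \ell S+R/\log_2f\}\le P+\ell S\le\ell B/32.$$
This gives the first condition in (7):
$$\sum_jV_j\le fT+\frac{2T}\ell\cdot\frac{\ell B}{32}=\frac{BT}8=\frac{L\bar V}8 .$$

**(iii) Small memory: information.** Fix a window and its initial state. Let $M$ be its final state, and let $v_j$ be the number of its steps at which the rule masks $j$.

At most one pull of $j$ in the window is unmasked, namely its first surprise. Let $\sigma_j=1$ if the reward of that pull is $1$, let $\sigma_j=-1$ if it is $0$, and let $\sigma_j=0$ if there is no such pull. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ for the coins, pulls and observations of the window is $1+2\Delta\sigma_j$.

The likelihood ratio for $(M,v_j)$ is therefore $1+2\Delta z_j$, where
$$z_j=z_j(M,v_j)=\mathbb E_0[\sigma_j\mid M,v_j].$$
We set $z_j(\cdot,\cdot)=0$ at pairs of probability zero. We have $\mathbb E_0z_j=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. So the divergence for $(M,v_j)$ is at most $4\Delta^2\,\mathbb E_0z_j^2$.

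For each fixed state $m$, define
$$\Gamma_m=\exp\sum_j\Big(z_j(m,v_j)\sigma_j-\tfrac12z_j(m,v_j)^2\sigma_j^2\Big).$$
At the first surprise pull of $j$, the value $v_j$ is already determined, because $j$ is masked at every later step of the window. Under $\mathbb P_0$, the sign $\sigma_j$ is then a fresh fair sign. Ordering the factors by time and using $\cosh z\le e^{z^2/2}$ gives $\mathbb E_0\Gamma_m\le1$.

Thus $\mathbb E_0\Gamma_M\le2^S$. Since $\mathbb E_0[z_j\sigma_j]=\mathbb E_0z_j^2$, Jensen's inequality yields
$$\tfrac12\sum_j\mathbb E_0z_j^2\le\mathbb E_0\ln\Gamma_M\le S\ln2 .$$
The $L$ divergences for this window therefore sum to at most $8(\ln2)S\Delta^2\le6S\Delta^2$.

Let $O_j$ list the pairs $(M,v_j)$ of all windows. Under both laws, a window is independent of the past given its initial state. The chain rule gives the second condition in (7), with
$$I=6\ell S\Delta^2\le6S\Delta^2+384\,PS\Delta^2/B .$$
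Since $24S\Delta^2/L<0.03$, part (i) gives a failure probability of at least $\frac19\exp\big(-1536\,\frac SB\cdot\frac{P\Delta^2}L\big)$.

**(iv) Large memory.** Suppose $S>B/64$. Use a single window, start the copy in $M_0$, and mask $j$ exactly when $j\in F_t$. The argument in (ii) shows that there are at most $P$ surprises. Also $\sum_jV_j\le fT\le L\bar V/8$.

Let $O_j$ be the full record of the agent's coins, pulls and observations. Each surprise pull of $j$ contributes $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$ to $k_j$, and other pulls contribute nothing. So (7) holds with $I=4P\Delta^2$.

The failure probability is at least $\frac18e^{-16P\Delta^2/L}$. Since $16\le1536\min\{1,S/B\}$, the theorem follows. ∎
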